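# A short proof of identifiability for piecewise polynomial birth-death models

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-varying birth and death rates cannot in general be recovered from an extant timetree (Louca and Pennell, 2020). Legried and Terhorst (2022) proved that they are determined by the pulled speciation rate when they are piecewise polynomial and the sampling fraction is known.

Here, we give a three-paragraph proof of that theorem, with no restriction on the degrees, the number and location of the breakpoints, or the presence of jumps. If two models share a pulled speciation rate, then the ratio of their birth rates is the exponential of a continuous piecewise polynomial that vanishes at the present. Comparing growth rates shows that this exponent is zero. The same argument shows that the net diversification rate is identifiable even when the sampling fraction is unknown.

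## 1 Introduction

The birth-death (BD) process with time-varying rates (Kendall, 1948) is a standard model for the growth of a phylogeny. Typically one observes only the ancestry of a present-day sample (Nee et al., 1994), so it is natural to ask whether this reduced tree determines the rates that produced it.

Without further assumptions, it does not. Stadler (2009) found that constant rates are confounded with an unknown sampling fraction. Louca and Pennell (2020) found that, even when this fraction is known, infinitely many smooth rate histories give the same distribution on trees. Such histories share a single function, the pulled speciation rate. In the positive direction, Legried and Terhorst (2021) established identifiability for piecewise constant rates, and Legried and Terhorst (2022) extended it to piecewise polynomial rates. Their argument, the only earlier proof known to us, treats polynomial rates through a lemma and two propositions, and then reduces the piecewise case to that one.[^1]

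In this paper, we prove the piecewise polynomial theorem directly from two known facts. One is an integrated form of the equation for the extinction probability, which remains valid across breakpoints. The other is that the exponential of a nonconstant polynomial is never a rational function. Our contribution is the observation that these facts suffice. Both are derived in the course of the proof, and no result of Legried and Terhorst is used.

[^1]: Statement numbers and comparisons refer to their preprint of August 26, 2022. We have not consulted the later journal version.

## 2 Background

We use the setting of Legried and Terhorst (2022). Time runs backwards from the present, $t=0$, to the origin, $t=\tau_o$. Each lineage gives birth at rate $\lambda(t)$ and dies at rate $\mu(t)$. Lineages alive at the present are sampled independently with probability $\rho\in(0,1]$. A model is written as $(\lambda,r,\rho)$, where $r=\lambda-\mu$ is the *net diversification rate*.

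A function on $[0,\tau_o]$ is *piecewise polynomial* if there are breakpoints $0=t_0<\dots<t_K=\tau_o$ such that it agrees with a real polynomial on each interval $(t_{k-1},t_k)$. The number $K$, the breakpoints and the degrees may all depend on the function. Two rate functions are considered equal if they agree almost everywhere, so values at breakpoints play no role.

**Definition 1.** For $\rho\in(0,1]$, let $\mathcal I_\rho$ be the set of models $(\lambda,r,\rho)$ in which $\lambda$ and $r$ are piecewise polynomial, $\inf\lambda>0$, and $\lambda-r\ge 0$.

Let $E(t)$ be the probability that a lineage alive at time $t$ has no sampled descendant. This function is continuous, and away from the breakpoints it satisfies

$$E'=\mu-(\lambda+\mu)E+\lambda E^2,\qquad E(0)=1-\rho \tag{1}$$

(Kendall, 1948; Morlon et al., 2011). The *pulled speciation rate* and the two cumulative rates that we need are

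$$\lambda_p=\lambda(1-E),\qquad \Lambda_p(t)=\int_0^t\lambda_p(u)\,du,\qquad R(t)=\int_0^t r(u)\,du. \tag{2}$$

Given the origin time and a nonempty sample, two models induce the same distribution on timetrees exactly when their pulled speciation rates agree (Louca and Pennell, 2020). This gives the results below their statistical meaning. The proofs start from (1) and (2) alone.

## 3 Results

We first state the main theorem of Legried and Terhorst (2022, Theorem 1), with its original hypotheses and conclusion.

**Theorem 1** (Legried and Terhorst)**.** *Fix $\rho\in(0,1]$. Two models $(\lambda^{(1)},r^{(1)},\rho)$ and $(\lambda^{(2)},r^{(2)},\rho)$ in $\mathcal I_\rho$ satisfy $\lambda_p^{(1)}=\lambda_p^{(2)}$ if and only if $\lambda^{(1)}=\lambda^{(2)}$ and $r^{(1)}=r^{(2)}$.*

The new proof is in Section 5.1. It also shows exactly what is lost when the sampling fraction is unknown.

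**Theorem 2** (Unknown sampling fraction)**.** *For $i=1,2$, let $(\lambda^{(i)},r^{(i)},\rho_i)\in\mathcal I_{\rho_i}$. Then $\lambda_p^{(1)}=\lambda_p^{(2)}$ if and only if $\rho_1\lambda^{(1)}=\rho_2\lambda^{(2)}$ and $r^{(1)}=r^{(2)}$.*

Thus the trade-off between $\rho$ and $\lambda$ that Stadler (2009) found for constant rates is the only ambiguity in the whole piecewise polynomial class.

## 4 Discussion

Our proof is organized around the identity $\lambda_pe^{\Lambda_p}=\rho\lambda e^R$, which has several precedents. It is equivalent to the classical solution of (1) (Kendall, 1948; Morlon et al., 2011). The function $e^{\Lambda_p}$ is the inverse tail distribution of node depths studied by Lambert and Stadler (2013). For continuously differentiable rates, Louca and Pennell (2020) showed that indistinguishable models share $\rho\lambda(0)$ and $r+\lambda'/\lambda$. Dieselhorst and Stadler (2026, proof of Theorem 2.1) integrate that criterion to obtain the smooth case of our equation (4), which they use to study trees augmented with hidden birth events.

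The saving over the original proof comes from keeping this identity in integrated form. Legried and Terhorst differentiate $\log\lambda_p$ at limit points of the set where the pulled rates agree. This yields a polynomial equation, from which they deduce $r^{(1)}=r^{(2)}$ by induction on coefficients. Differentiation loses a multiplicative constant in $\lambda$, so they recover it in a separate step. To handle breakpoints, they then locate the first interval on which the models differ, and restart both models there with a new sampling fraction.

The integrated identity retains the constant and holds on all pieces at once. The limit points, the recovery of the constant and the restarted models are therefore unnecessary. The induction is replaced by one growth comparison, which is the analytic counterpart of the degree comparison in their Proposition 1. The only tool used beyond calculus is that an analytic function on $\mathbb R$ which vanishes on an interval is identically zero.

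The proof also explains why polynomial models are identifiable. Changing $r$ by a nonzero polynomial multiplies $e^R$ by a factor that grows or decays at least exponentially, and a ratio of polynomial birth rates cannot cancel such a factor. An exponential birth rate can. For example, the models $(1,0,\rho)$ and $(e^t,-1,\rho)$ both have positive death rates and $\lambda e^R\equiv1$, and both have $\lambda_p(t)=\rho/(1+\rho t)$.

Finally, both theorems concern exact knowledge of $\lambda_p$. They do not address estimation from finite data, which is the subject of the remaining results of Legried and Terhorst (2022). Conditioning on the number of tips can also discard information: for constant rates and complete sampling, the conditioned tree distribution is unchanged when $\lambda$ and $\mu$ are exchanged (Stadler and Steel, 2019).

## 5 Proofs

### 5.1 Piecewise polynomial identifiability

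*Proof of Theorem 1.* For any model, the right-hand side of the differential equation (1) factors as $(1-E)(\mu-\lambda E)=(1-E)(\lambda_p-r)$. Hence $(1-E)e^{\Lambda_p-R}$ has derivative zero away from the breakpoints. Being continuous, it is equal throughout $[0,\tau_o]$ to its initial value $\rho$. Multiplying by $\lambda e^R$ gives

$$\lambda_p\,e^{\Lambda_p}=\rho\,\lambda\,e^{R}. \tag{3}$$

Equal models clearly have equal pulled rates. Conversely, suppose that $\lambda_p^{(1)}=\lambda_p^{(2)}$, and put $D=R^{(1)}-R^{(2)}$. The left-hand side of (3) depends only on $\lambda_p$, so

$$\lambda^{(2)}=\lambda^{(1)}e^{D}\quad\text{almost everywhere.} \tag{4}$$

It suffices to show that $D\equiv0$, for then $\lambda^{(1)}=\lambda^{(2)}$ by (4), and $r^{(1)}-r^{(2)}=D'=0$ away from the breakpoints.

The breakpoints of the two models together cut $[0,\tau_o]$ into finitely many intervals. Inside any one of them, $\lambda^{(1)}$, $\lambda^{(2)}$ and $D$ agree with polynomials $p$, $q$ and $d$, where $p$ and $q$ are nonzero. The function $q-pe^{d}$ is analytic on $\mathbb R$. It vanishes on that interval by (4) and continuity, so it vanishes on all of $\mathbb R$. Consequently

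$$d(t)=\log|q(t)|-\log|p(t)|=O(\log t)\qquad\text{as }t\to\infty,$$

which forces the polynomial $d$ to be constant. Thus $D$ is constant on each interval. Since $D$ is continuous and $D(0)=0$, we conclude that $D\equiv0$. $\square$

### 5.2 Unknown sampling fraction

*Proof of Theorem 2.* If the pulled rates agree, then (3) gives (4) with $\rho_i\lambda^{(i)}$ in place of $\lambda^{(i)}$. These functions are again positive and piecewise polynomial, so the last paragraph of the preceding proof gives $D\equiv0$. Hence $\rho_1\lambda^{(1)}=\rho_2\lambda^{(2)}$ and $r^{(1)}=r^{(2)}$.

For the converse, integrating (3) yields

$$e^{\Lambda_p(t)}=1+\int_0^t\rho\lambda(u)e^{R(u)}\,du.$$

So $\rho\lambda$ and $r$ determine $\Lambda_p$, and therefore $\lambda_p$. $\square$
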